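# The Price of Splitting the Hardest Step of a Chain-of-Thought

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Li and Wipf (2024) bounded the error of in-context learning with chain-of-thought (CoT) in terms of the hardest reasoning step, and recommended splitting that step into easier ones. We determine how far this can be taken for linear classification with $d$ weights of $n$ bits each. Over all decompositions into $k$ binary steps, and all algorithms for learning those steps, the least possible sample complexity of the hardest step is

$$\widetilde\Theta\big(\min\{d,\;1+dn/k\}\big).$$

Thus, until the chain is nearly $n$ bits long, no decomposition makes its hardest step more than a constant factor easier than the original task. Beyond that length, writing out partial sums is optimal up to a squared logarithm. The classical counting argument gives only $\Omega(d/(k\log 2k))$, which ignores $n$ and is vacuous for $k\ge d$. Our lower bound assumes no hypothesis class, so it covers steps that are easy only because earlier steps disclose information about the target. We also show that, for fixed length and sufficiently high precision, the hardest step retains exactly the VC dimension of the task.

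## 1. Introduction

Chain-of-thought prompting adds intermediate results to the demonstrations given to a model (Nye et al., 2021; Wei et al., 2022). Yang et al. (2024) analysed it through an algorithm that learns each step separately and composes the predictors. Their error bound is controlled by the least sample-efficient step, which suggests a design rule: find that step and decompose it further.

The rule does not say whether a useful decomposition exists, or how much longer it makes the chain. This leads to the question:

*How easy can the hardest step be made by the best chain-of-thought of a given length?*

The difficulty is that a prompt designer has great freedom. Intermediate steps need not resemble a computation. They can contain hashes or fragments of the target, which the learner of a later step may decode from its demonstrations. Such a step is a *partial* concept class: it is defined only on prefixes that the target really produces. An easily learned partial class need not extend to any total class of small VC dimension (Alon et al., 2021). Lower bounds against compositions of simple hypothesis classes therefore do not settle the question.

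We answer it for linear classification, the thresholded form of the linear predictors from which Yang et al. build their chains. The contributions are:

- **Section 3: Measure the hardness of a step without fixing a learner.** A combinatorial dimension determines the optimal error of each step. Partial sums give a chain of length $k$ whose steps have dimension $O(1+dn/k)$.

- **Section 4: Show that no decomposition does substantially better.** Theorem 4.1, the main result, gives a lower bound that matches up to a squared logarithm at every length. Theorem 4.2 shows that chains of bounded length cannot lower the dimension even by one as the precision grows.

**Section 5** compares these results with earlier work, and **Section 6** discusses their limits. All proofs are in Appendix A.

## 2. Preliminary

**Task.** Logarithms are in base two. Fix $d\ge1$ and $n\ge\max\{12,\log d\}$, and put $M=2^n$. The weights, inputs and target functions are

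$$
\Theta=\{0,\dots,M-1\}^d,\qquad \mathcal X=\{0,\dots,M\}^d\times\{0,\dots,dM^2\},
$$

$$
f_\theta(u,v)=\mathbf 1[\langle\theta,u\rangle\ge v]. \tag{1}
$$

The task $\mathcal P$ consists of all pairs $(f_\theta,\mathcal D)$, where $\mathcal D$ is any distribution on $\mathcal X$. The class (1) has VC dimension $d$.

**Chain-of-Thought (CoT).** A *decomposition of length $k$* is any map

$$z:\Theta\times\mathcal X\to\{0,1\}^k\qquad\text{with}\qquad z_k(\theta,x)=f_\theta(x).$$

We call $z(\theta,x)$ the *trace*, and write $z_{<j}$ and $z_{\le j}$ for its prefixes. The map need not be efficiently computable or have any geometric structure. Length is the number of bits written, and $k=1$ means no CoT.

Each step has access to the input and all earlier steps. In the Markov notation of Yang et al., the state after step $j$ is $(x,z_{\le j})$, and copying the state is free.

## 3. Learning a CoT Step by Step

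### 3.1. In-Context Learning Algorithms

We use Algorithm 1 of Yang et al. with unrestricted sub-algorithms. Given $N$ independent demonstrations, sub-algorithm $A_j$ receives their inputs and the first $j$ bits of their traces. It returns a predictor of $z_j$ from $(x,z_{<j})$. The predictors are run in sequence on a query.

Let $\Delta_j(N)$ be the minimax error of step $j$. This is the infimum over $A_j$, and supremum over $\mathcal P$, of the probability of predicting $z_j$ incorrectly on a fresh input with its correct prefix. The following specialization of the VC dimension of a partial class determines it.

**Definition.** The *dimension* $r_j$ of step $j$ is the largest $m$ for which there are inputs $x_1,\dots,x_m$ and prefixes $w_1,\dots,w_m\in\{0,1\}^{j-1}$ with this property: for every $b\in\{0,1\}^m$, some $\theta$ satisfies

$$z_{\le j}(\theta,x_i)=(w_i,b_i)\qquad\text{for all }i\in[m].$$

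**Proposition 3.1.** *For $N\ge r_j$,*

$$\frac{r_j-1}{2e(N+1)}\le\Delta_j(N)\le\frac{r_j}{N+1}.$$

This is a standard consequence of the one-inclusion algorithm (Haussler et al., 1994; Alon et al., 2021). If step $j$ is realized in a hypothesis class $\mathcal H_j$, then $r_j\le\mathrm{VC}(\mathcal H_j)$.

### 3.2. Partial Sums Give Easier Steps

The natural decomposition divides the coordinates into blocks, writes the inner product of each block in binary, and compares the total with $v$.

**Proposition 3.2.** *For every integer $r\in[d]$, task (1) has a decomposition of length at most $7dn/r$ in which every step has dimension at most $r$.*

Every step of this construction is a linear classifier on fixed features. It appears wasteful, since it writes whole numbers to reach a one-bit answer. The next section shows that almost none of this length can be saved.

## 4. Learning Theoretic Limits of Prompting

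### 4.1. Quantifying the Best Decomposition

Define

$$r^*(k)=\min_{z\text{ of length }k}\ \max_{j\in[k]}r_j .$$

By Proposition 3.1, this measures the sample complexity of the hardest step when both the CoT and its learners are chosen optimally.

A baseline follows by counting, as in Baum and Haussler (1989). If all steps have dimension at most $r\le d$, the Sauer–Shelah lemma allows at most $(ed/r)^{kr}$ combinations of traces on $d$ inputs. At least $2^d$ are needed, so

$$r^*(k)=\Omega\big(d/(k\log 2k)\big). \tag{2}$$

This leaves open whether about $d$ steps of dimension one suffice at every precision.

### 4.2. Theoretical Results

**Lower Bound.** The main result determines the whole trade-off.

**Theorem 4.1.** *There is an absolute constant $c>0$ such that, for every $k\ge1$,*

$$
c\,\min\left\{d,\ \frac{dn}{k\log^2(dnk)}\right\}\ \le\ r^*(k)\ \le\ \min\left\{d,\ \left\lceil\frac{7dn}{k}\right\rceil\right\}. \tag{3}
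$$

*Moreover, for $1\le r\le d/10^4$, every decomposition whose steps have dimension at most $r$ has length*

$$\Omega\!\left(\frac{dn}{r\log^2(dn)}\right). \tag{4}$$

There are two regimes. Up to length about $n/\log^2(dn)$, some step stays within a constant factor of the difficulty of the whole task. Once all steps are substantially easier, length times hardness must be nearly $dn$, the number of bits in the target.

The lower bound passes to every task containing (1) as a sub-task, including intersections of halfspaces, polynomial thresholds and threshold networks. It also holds for randomly drawn decompositions whose answers are wrong with probability at most $1/(4000d(n+1))$ on each input (Remark A.3).

We sketch the proof. It maintains a large set $T$ of weights whose traces nearly agree through step $j$, while $T$ remains spread out inside a cube. Agreement cannot last through the final step, because well-separated weights disagree on inputs near their decision boundaries.

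Under a fixed input distribution, making one more step nearly agree is inexpensive. The obstacle is that $T$ may then lie in a smaller cube. The relevant inputs move closer to the boundary, eventually into a region of exponentially small probability. Earlier steps could disagree everywhere in that region.

The central claim is that a step of small dimension cannot have many exceptions peculiar to one target. Consider the inputs near the boundary of $\theta$ on which its trace first departs from the common trace at step $j$. With probability $(dnk)^{-O(r)}$, an independent weight $\theta'$ also departs on a constant fraction of them. Otherwise, posterior sampling produces a large shattered set. The exceptions of an independent $\theta'$ are rare near the boundary of $\theta$, so we can afford to discard those inputs. Repeating this secures agreement at all finer scales at once.

**Chains of Bounded Length.** For very short chains, the constant-factor loss in (3) disappears.

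**Theorem 4.2.** *Fix $d$ and $k$, and let $n$ be sufficiently large. For every decomposition of length $k$, there are inputs $x_1,\dots,x_d$, weights $\theta_S$ for $S\subseteq[d]$, and two distinct traces $a,b$ such that*

$$z(\theta_S,x_i)=\begin{cases}a&i\in S,\\ b&i\notin S.\end{cases}$$

*The traces $a$ and $b$ end in $1$ and $0$ respectively. In particular, $r^*(k)=d$.*

On this shattered set the entire trace is a function of the answer. It gives no additional information, even to a learner that reads whole demonstrations.

**Illustrative Example: Boxes.** Keep the same weights, but replace (1) by $\mathbf 1[u_i\le\theta_i\text{ for all }i]$. This class also has $2^{dn}$ members and VC dimension $d$. Listing the $d$ comparisons and then their conjunction gives $d+1$ steps of dimension at most one, whatever the value of $n$. Linear classification needs $\Omega(dn/\log^2(dn))$ such steps. Hence size and VC dimension together do not determine how cheaply a task can be decomposed.

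## 5. Related Work

Wies et al. (2023), Malach (2024) and Yang et al. (2024) show that suitable intermediate supervision makes hard tasks learnable. The lower bound of Yang et al. assumes a finite set of first-step predictors followed by a norm-bounded linear step. Malach introduces *length complexity* and raises the problem of deriving bounds on it. Bound (4) applies to every binary autoregressive class whose per-step VC dimension is at most $r$.

Joshi et al. (2025), Hanneke et al. (2026) and Li (2026) study sample complexity for a given next-token class shared across steps. Here the decomposition is optimized, and each step has its own unrestricted learner. Token lower bounds such as those of Tomlinson et al. (2026) rest on limits to a model's internal information flow, whereas ours is statistical.

The closest indecomposability results we know come from communication complexity. Chattopadhyay et al. (2019) prove an infinite oracle hierarchy for integer inner products. Fang et al. (2024) use Ramsey theory to separate Hamming distance problems from bounded Boolean combinations of restricted matrices. Those results concern total relations. We know of no earlier bound for (1), valid for arbitrary partial steps, that improves on (2).

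Our proofs borrow several ideas. The overlap estimate follows the energy method for projections (Kaufman, 1968). Passing to a cube in which a set is spread is a standard Frostman-type argument. The posterior sampling is a form of dependent random choice (Fox and Sudakov, 2011). Theorem 4.2 uses Ramsey theory to force regular behaviour, as Fang et al. do.

## 6. Limitations and Discussion

A squared logarithm separates the bounds in (3), and we have not optimized the constants. The precision required by Theorem 4.2 is enormous, whereas Theorem 4.1 needs only $n\ge\max\{12,\log d\}$.

Hardness is measured in the worst case over input distributions. Length is measured in bits, so a model that emits exact real numbers is outside our setting. As in the algorithm of Yang et al., the learner of step $j$ sees demonstrations only through step $j$. Theorem 4.2 also covers learners that read later steps, but extending Theorem 4.1 to them remains open. The results concern statistical difficulty and do not limit the computational benefits of CoT.

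# A. Proofs

We use the Sauer–Shelah lemma throughout: a class of VC dimension at most $r$ has at most $\sum_{i\le r}\binom mi\le(m+1)^r$ patterns on $m$ points.

## A.1. Proposition 3.1: Step Dimension

Fix the $N$ demonstration inputs and the query, together with their prefixes of length $j-1$. The weights consistent with all these prefixes induce a class of patterns for step $j$, of VC dimension at most $r_j$. Its one-inclusion graph has an orientation of out-degree at most $r_j$ (Haussler et al., 1994). The associated predictor makes at most $r_j$ leave-one-out mistakes. Exchangeability gives the upper bound.

For the lower bound, assume $r_j\ge2$ and take inputs witnessing the definition. Give each of $x_2,\dots,x_{r_j}$ probability $1/(N+1)$, give $x_1$ the remainder, and choose $b$ uniformly. The prefixes do not depend on $b$. With probability at least $(r_j-1)/(e(N+1))$, the query is absent from the demonstrations. Every learner then errs with probability $1/2$. ∎

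## A.2. Proposition 3.2: Construction

Split $[d]$ into $\lceil d/r\rceil$ blocks of size at most $r$. Each block sum is less than $rM^2\le2^{3n}$. Write it using $3n$ bits, most significant first.

For a block $I$, each bit equals $\mathbf 1[\langle\theta_I,u_I\rangle\ge t]$, where $t$ is determined by the prefix. The sign patterns of an $r$-dimensional space of functions shifted by a fixed function have VC dimension at most $r$ (Wenocur and Dudley, 1981). The final answer is determined by the input and prefix, so its dimension is zero. The length is

$$3n\lceil d/r\rceil+1\le7dn/r. \qquad ∎$$

Repeating the final bit lengthens a chain without increasing its largest dimension. This construction and the chain with no intermediate steps therefore give the upper bound in (3).

## A.3. Theorem 4.1: Lower Bound

Suppose all steps have dimension at most $r$, where $r$ is an integer and $1\le r\le d/10^4$. Set

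$$
K=2^{20}dnk,\qquad \tau=K^{-11},\qquad W=K^{1000r},\qquad \alpha=(n+1)\tau,\qquad \beta=\frac{n+1}{K}.
$$

We will show that, for an absolute constant $C$,

$$Ckr\log^2K>dn/4. \tag{5}$$

### Cubes and their input distributions

A *cube of side $R$* is a set $Q=a+\{0,\dots,R-1\}^d\subseteq\Theta$, where $R$ is a power of two and $a\in R\mathbb Z^d$. Put

$$I_Q(u)=\langle a,u\rangle+\{0,\dots,R\|u\|_1-1\}.$$

Define a distribution $\mu_Q$ on inputs by drawing $u$ uniformly from $\{M/2+1,\dots,M\}^d$, and then $v$ uniformly from $I_Q(u)$.

For $\theta\in Q$ we have $\langle\theta,u\rangle\in I_Q(u)$. If $Q'\subseteq Q$ has side $R'$, then $I_{Q'}(u)\subseteq I_Q(u)$. The density of $\mu_{Q'}$ with respect to $\mu_Q$ is therefore $(R/R')\mathbf 1[v\in I_{Q'}(u)]$.

Fix $Q$. For $\theta\in Q$, let $D_\theta$ be the average of $\mu_{Q'}$ over all cubes with $\theta\in Q'\subseteq Q$. There are at most $n+1$ of these, so each satisfies

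$$\mu_{Q'}\le(n+1)D_\theta. \tag{6}$$

Let $g_\theta$ be the density of $D_\theta$ with respect to $\mu_Q$, and define the *overlap*

$$\omega(\theta,\theta')=\int g_\theta\, g_{\theta'}\,d\mu_Q.$$

A nonempty set $T\subseteq Q$ is *spread in $Q$* if $|T\cap Q'|\le(R'/R)^{d/2}|T|$ for every subcube $Q'$ of side $R'$.

**Lemma A.1.** *Let $T$ be spread in $Q$. Let $\nu$ be uniform on a subset of $T$ of size at least $K^{-d/4}|T|$, and put $p=d/4$.*

*(a) For $\theta\in Q$ and $t>0$, at most a $(24t)^{d/2}$ fraction of $\theta'\in T$ satisfy $\max\{1,\|\theta-\theta'\|_\infty\}\le tR$.*

*(b) $\|\omega\|_{L^p(\nu\times\nu)}\le2K^2$.*

*(c) If $\mu_Q(E)\le2K^{-8}$, then $\nu\{\theta:D_\theta(E)\ge K^{-2}\}\le K^{-d/8}$.*

*Proof.* (a) This is immediate if $tR<1$ or $6t\ge1$. Otherwise choose a power of two $R'\in[3tR,6tR)$. The ball in question meets at most $2^d$ cubes of side $R'$. It contains at most a $2^d(6t)^{d/2}=(24t)^{d/2}$ fraction of $T$.

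(b) Write $\delta=\|\theta-\theta'\|_\infty$. We first show that

$$\omega(\theta,\theta')\le\frac{10dR}{\max\{1,\delta\}}. \tag{7}$$

Take subcubes $Q_1\ni\theta$ and $Q_2\ni\theta'$, with sides $R_1\ge R_2$ by symmetry. The inner product of their densities is

$$(R/R_1)\,\mu_{Q_2}\{v\in I_{Q_1}(u)\}.$$

This is at most $R$, which handles $\delta=0$. For $\delta>0$, the two intervals can meet only if $|\langle\theta-\theta',u\rangle|\le2R_1dM$. Fix all coordinates of $u$ except one at which $\delta$ is attained. At most $4R_1dM/\delta+1\le5R_1dM/\delta$ of its $M/2$ values qualify. The inner product is thus at most $10dR/\delta$. Averaging over $Q_1,Q_2$ proves (7).

By (7) and (a),

$$\Pr_{\nu\times\nu}[\omega\ge y]\le K^{d/4}(240d/y)^{d/2}\le(K^2/y)^{2p}.$$

Integrating this tail gives $\mathbb E\,\omega^p\le2K^{2p}$.

(c) Let $A$ be the set in question and $q=\nu(A)$. Cauchy–Schwarz, followed by Hölder's inequality and (b), gives

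$$
q^2K^{-4}\le\Big(\int_E\mathbb E_\nu[\mathbf 1_Ag_\theta]\,d\mu_Q\Big)^2
\le\mu_Q(E)\,\mathbb E_{\nu\times\nu}[\mathbf 1_{A\times A}\,\omega]
\le4K^{-6}q^{2-2/p}.
$$

Hence $q^{2/p}\le4K^{-2}\le K^{-1}$, so $q\le K^{-d/8}$. ∎

### Advancing by one step

A *$j$-state* consists of a cube $Q$, a set $T$ spread in $Q$, a set $B\subseteq\mathcal X$ of discarded inputs, and a default prefix $\hat z:\mathcal X\to\{0,1\}^j$. For every $\theta\in T$ and every cube $Q'$ with $\theta\in Q'\subseteq Q$, we require

$$
\mu_{Q'}\{x\notin B:z_{\le j}(\theta,x)\ne\hat z(x)\}\le j\alpha,
\qquad \mu_{Q'}(B)\le j\beta. \tag{8}
$$

Its *potential* is $|T|/R^{d/2}$, where $R$ is the side of $Q$.

**Lemma A.2.** *For $j\in[k]$, every $(j-1)$-state yields a $j$-state whose potential is smaller by a factor of at most $2^{Cr\log^2K}$.*

*Proof.* Write $\mu=\mu_Q$, denote the current default by $\hat z_{<j}$, and let

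$$E_\theta=\{x\notin B:z_{<j}(\theta,x)\ne\hat z_{<j}(x)\}.$$

For $\theta\in T$ we have $\mu(E_\theta)\le k\alpha\le K^{-10}/2$.

**Stage 1: Agreement at the current scale.** Draw $N_0=K^{10}$ independent inputs from $\mu$. Call $\theta\in T$ *clean* if none lies in $E_\theta$. Each $\theta$ is clean with probability at least $1/2$.

All clean weights have the same prefixes on the sampled inputs outside $B$. They therefore give at most $(N_0+1)^r$ patterns for step $j$ on those inputs. By Cauchy–Schwarz and Jensen's inequality, two independent uniform elements of $T$ are both clean and have the same pattern with probability at least $\frac14(N_0+1)^{-r}$.

Call a pair *close* if

$$\mu\{x\notin B:z_j(\theta,x)\ne z_j(\theta',x)\}\le K^{-8}.$$

A pair that is not close has the same pattern with probability at most $e^{-K^2}\le\frac18(N_0+1)^{-r}$. So the fraction of close pairs is at least $\frac18(N_0+1)^{-r}\ge K^{-11r}$.

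Choose $\theta_0$ that is close to every member of some $T'\subseteq T$ with $|T'|\ge K^{-11r}|T|$. Extend the default by $\hat z_j(x)=z_j(\theta_0,x)$. For $\theta\in T'$, define

$$
S_\theta=\{x\notin B:z_{<j}(\theta,x)=\hat z_{<j}(x),\ z_j(\theta,x)\ne\hat z_j(x)\},
\qquad F_\theta=E_\theta\cup S_\theta .
$$

Thus $F_\theta$ contains all undiscarded inputs on which $\theta$ departs from the extended default, and

$$\mu(F_\theta)\le2K^{-8}. \tag{9}$$

Let $\nu$ be uniform on $T'$. Lemma A.1 applies because $11r\le d/4$.

**Stage 2: Exceptions are shared.**

*Claim. At least three quarters of the weights $\theta\in T'$ have the following property. For every $S\subseteq S_\theta$ with $D_\theta(S)\ge\tau$,*

$$\Pr_{\theta'\sim\nu}\big[D_\theta(S\cap F_{\theta'})\ge0.01\,D_\theta(S)\big]\ge1/W. \tag{10}$$

Suppose instead that the set $A$ of weights without this property has $\nu(A)>1/4$. For each $\theta\in A$, choose a violating set $S$ and let $P_\theta$ be $D_\theta$ conditioned on it. The density $\varphi_\theta$ of $P_\theta$ with respect to $\mu$ is at most $g_\theta/\tau$. The set

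$$G=\{(\theta,\theta')\in A\times A:P_\theta(F_{\theta'})\ge0.01\}$$

has $(\nu\times\nu)(G)\le1/W$. Let $\nu_A\le4\nu$ be $\nu$ conditioned on $A$.

Put $m=20r$. Draw $\theta\sim\nu_A$, and then $x_1,\dots,x_m$ independently from $P_\theta$. For each $\sigma\subseteq[m]$, use fresh randomness to draw $\theta_\sigma$ from the posterior law of $\theta$ given $x_\sigma=(x_i)_{i\in\sigma}$. Almost surely,

$$x_i\in S_{\theta_\sigma}\qquad\text{for every }i\in\sigma. \tag{11}$$

Fix $\sigma$ and let $t=|\sigma|$. The density of $x_\sigma$ with respect to $\mu^t$ is

$$\Phi(x_\sigma)=\mathbb E_{\theta\sim\nu_A}\prod_{i\in\sigma}\varphi_\theta(x_i).$$

Since $\mu^t$ is a probability measure, $\Pr[\Phi(x_\sigma)<0.01]\le0.01$. With respect to $\nu_A\times\nu_A\times\mu^t$, the joint density of $(\theta,\theta_\sigma,x_\sigma)$ is

$$\Phi(x_\sigma)^{-1}\prod_{i\in\sigma}\varphi_\theta(x_i)\varphi_{\theta_\sigma}(x_i).$$

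Integrating over $x_\sigma$ gives

$$
\begin{aligned}
\Pr[(\theta,\theta_\sigma)\in G,\ \Phi(x_\sigma)\ge0.01]
&\le1600\,\tau^{-2t}\,\mathbb E_{\nu\times\nu}[\mathbf 1_G\,\omega^t]\\
&\le1600\,(2K^{24})^m\,W^{-1/2}\\
&=1600\,(2/K)^m\le0.01.
\end{aligned}
$$

The second line uses Cauchy–Schwarz and Lemma A.1(b), which applies because $2t\le40r\le d/4$.

For $i\notin\sigma$, the conditional law of $x_i$ given $(\theta,\theta_\sigma)$ is $P_\theta$. Consequently,

$$\Pr[x_i\in F_{\theta_\sigma}]=\mathbb E\,P_\theta(F_{\theta_\sigma})\le0.01+\Pr[(\theta,\theta_\sigma)\in G]\le0.03.$$

Let $J_\sigma=\{i\notin\sigma:x_i\in F_{\theta_\sigma}\}$. Fix an outcome in which the average of $|J_\sigma|$ over all $\sigma$ is at most $0.03m$. At least $2^{m-1}$ sets $\sigma$ then have $|J_\sigma|\le0.06m$.

Every $x_i$ lies outside $B$. By (11) and the definition of $J_\sigma$, each $i\notin J_\sigma$ satisfies

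$$
z_{<j}(\theta_\sigma,x_i)=\hat z_{<j}(x_i),\qquad
z_j(\theta_\sigma,x_i)=\hat z_j(x_i)\oplus\mathbf 1[i\in\sigma].
$$

Fix $J$. The sets $\sigma$ with $J_\sigma=J$ are disjoint from $J$, so they give distinct patterns for step $j$ on $[m]\setminus J$, all with the same prefixes. There are at most $\sum_{i\le r}\binom mi$ of them. Hence

$$
2^{m-1}\le\Big(\sum_{i\le0.06m}\binom mi\Big)\Big(\sum_{i\le0.05m}\binom mi\Big)\le2^{2m/3},
$$

because the binary entropy of $0.06$ is below $1/3$. This is false for $m\ge20$, which proves the claim.

**Stage 3: Agreement at all finer scales.** Apply Lemma A.1(c) to each $F_{\theta'}$, using (9). Since $d/8\ge1250r$,

$$\Pr_{\theta,\theta'\sim\nu}[D_\theta(F_{\theta'})\ge K^{-2}]\le K^{-d/8}\le\frac1{8W}.$$

By Markov's inequality, at least three quarters of the weights $\theta\in T'$ satisfy

$$\Pr_{\theta'\sim\nu}[D_\theta(F_{\theta'})\ge K^{-2}]\le\frac1{2W}. \tag{12}$$

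So at least half satisfy both (12) and the claim. Fix such a $\theta$.

Let $L=\lceil100\ln(1/\tau)\rceil$, and note that $L\le K$. Draw $\theta'_1,\dots,\theta'_L$ independently from $\nu$, and remove the sets $F_{\theta'_i}$ from $S_\theta$ in order. Call draw $i$ *successful* if:

- $D_\theta(F_{\theta'_i})<K^{-2}$; and
- whenever the remaining $D_\theta$-mass is at least $\tau$, the draw removes at least one percent of it.

By (10) and (12), each draw succeeds with conditional probability at least $1/(2W)$. If all succeed, then $F=\bigcup_iF_{\theta'_i}$ satisfies

$$D_\theta(S_\theta\setminus F)\le\tau,\qquad D_\theta(F)\le1/K. \tag{13}$$

Averaging over $\theta$, we can fix the draws so that (13) holds throughout a set $T''\subseteq T'$ with

$$|T''|\ge\tfrac12(2W)^{-L}|T'|\ge2^{-Cr\log^2K}|T|.$$

Replace $B$ by $B\cup F$. For $\theta\in T''$, every remaining departure from the default lies in $E_\theta\cup(S_\theta\setminus F)$. The previous invariant, (6) and (13) now give (8) for step $j$.

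Finally, choose a cube $Q^*\subseteq Q$ maximizing

$$|T''\cap Q^*|\big/\operatorname{side}(Q^*)^{d/2}.$$

By maximality, $T''\cap Q^*$ is spread in $Q^*$ and has potential at least $|T''|/R^{d/2}$. Passing to this cube preserves (8). ∎

### Completing the proof

Start from the $0$-state with $Q=T=\Theta$ and $B=\varnothing$. Its potential is $M^{d/2}$. If (5) fails, $k$ applications of Lemma A.2 give a $k$-state of potential at least $M^{d/4}$. A state in a cube of side $R$ has potential at most $R^{d/2}$, so $R\ge\sqrt M\ge64$.

Lemma A.1(a), with $t=1/50$, gives $\theta,\theta'\in T$ with $\delta=\|\theta-\theta'\|_\infty>R/50$. In a coordinate attaining $\delta$, pair up the values of $u_i$ at distance $M/4$. The triangle inequality gives $\mathbb E_u|\langle\theta-\theta',u\rangle|\ge\delta M/8$. Therefore

$$
\mu_Q\{f_\theta\ne f_{\theta'}\}
=\mathbb E_u\frac{|\langle\theta-\theta',u\rangle|}{R\|u\|_1}
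\ge\frac{\delta}{8Rd}>\frac1{400d}. \tag{14}
$$

On the other hand, (8) shows that the two traces, and hence their last bits, differ with probability at most

$$k\beta+2k\alpha\le\frac{3k(n+1)}K\le\frac{6}{2^{20}d}. \tag{15}$$

This contradiction proves (5).

For an arbitrary decomposition, take $r=\max_jr_j$. We have $r\ge1$, since otherwise induction on $j$ shows that the trace does not depend on $\theta$. Either $r>d/10^4$ or (5) holds. As $\log K\le7\log(dnk)$, the lower bound in (3) follows.

For (4), the case $k\ge dn$ is immediate. Otherwise use (5) and $\log(dnk)\le2\log(dn)$. ∎

**Remark A.3 (Random decompositions).** Suppose $z$ is drawn at random and every outcome has step dimensions at most $r$. Suppose also that $\Pr[z_k(\theta,x)\ne f_\theta(x)]\le1/(4000d(n+1))$ for all $\theta,x$. By averaging and Markov's inequality, some outcome satisfies

$$\sum_{Q\ni\theta}\mu_Q\{z_k(\theta,\cdot)\ne f_\theta\}\le\frac1{2000d}$$

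for at least half of the weights. Start from that half, passing to a maximizing cube as in Lemma A.2. The initial potential loses at most a factor of two, and (15) increases by at most $1/(1000d)$. It still contradicts (14), so the lower bound holds with a different constant.

## A.4. Theorem 4.2: Chains of Bounded Length

We use the theorem of Graham and Rothschild (1971), applied successively to one-parameter and zero-parameter words, in the following form.

*For every finite alphabet $\mathcal A$ and integers $d,q$, there is an $\ell$ with this property. For every $q$-colouring of $(\mathcal A\cup\{*\})^\ell$, some word $V$ of length $\ell$ over $\mathcal A\cup\{y_1,\dots,y_d\}$ contains every variable $y_i$, and the colour of $V(c_1,\dots,c_d)$, for $c_i\in\mathcal A\cup\{*\}$, depends only on whether some $c_i$ equals $*$.*

Let $P=d\,4^k$, and put $u_p=(1,p,\dots,p^{d-1})$ for $p\in[P]$. Any $d$ of these vectors are linearly independent. After clearing denominators, there is an integer $D\ge1$ such that, for every $d$-element set $I\subseteq[P]$ and every $p\in I$, some $e_{I,p}\in\mathbb Z^d$ satisfies

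$$\langle e_{I,p},u_{p'}\rangle=D\,\mathbf 1[p=p']\qquad\text{for all }p'\in I.$$

Let $\mathcal A$ consist of these vectors and zero. Take $\ell$ for $q=2^{kP}$, and let every coordinate of $\bar\theta$ equal $\ell\max_{e\in\mathcal A}\|e\|_\infty$.

For a word $w\in(\mathcal A\cup\{*\})^\ell$, let $\theta(w)$ be $\bar\theta$ plus the sum of its non-star letters. Let $s(w)$ count its stars, and set

$$x_p(w)=\big(u_p,\ \langle\theta(w),u_p\rangle+D\,s(w)\big).$$

For sufficiently large $n$, all these weights and inputs belong to $\Theta$ and $\mathcal X$. The answer $f_{\theta(w)}(x_p(w))$ is $1$ exactly when $w$ has no stars.

Colour $w$ by the tuple of traces $\big(z(\theta(w),x_p(w))\big)_{p\in[P]}$, and obtain $V$. Write $(a_p)_p$ for the colour of its star-free substitutions and $(b_p)_p$ for the other colour. Each $a_p$ ends in $1$ and each $b_p$ ends in $0$. By the pigeonhole principle, $(a_p,b_p)$ equals one pair $(a,b)$ on a set $I=\{p_1,\dots,p_d\}$.

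Let $m_i\ge1$ count the occurrences of $y_i$ in $V$, and put $\theta_\varnothing=\theta(V(0,\dots,0))$. Define

$$
\theta_S=\theta_\varnothing+\sum_{i\in S}m_i\,e_{I,p_i},\qquad
x_i=\big(u_{p_i},\ \langle\theta_\varnothing,u_{p_i}\rangle+Dm_i\big).
$$

Given $S$, substitute $e_{I,p_h}$ for $y_h$ when $h\in S$, and zero for the other variables. If $i\in S$, the resulting word $w$ has $\theta(w)=\theta_S$ and $x_{p_i}(w)=x_i$, so the trace is $a$. If $i\notin S$, substitute $*$ for $y_i$ instead of zero. The same two identities hold, and the trace is $b$.

At the first position where $a$ and $b$ differ, their prefixes agree and all $2^d$ patterns occur. That step has dimension at least $d$. Since $r^*(k)\le d$, equality follows. ∎
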